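# NEAR-OPTIMAL CONVERGENCE OF A FILTERED INCOMPLETE ORTHOGONALIZATION METHOD FOR NORMAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The incomplete orthogonalization method IOM($p$) orthogonalizes each Krylov vector against its $p$ predecessors only. It does not minimize the residual, and its basis may become linearly dependent. We show that, for normal matrices, a fixed $p$ nevertheless suffices to approach the best possible rate of convergence. Let the spectrum lie in a regular compact set $\Sigma$ that neither contains nor surrounds the origin, and allow an arbitrarily small loss in the rate. If $p$ exceeds a threshold depending only on $\Sigma$ and on that loss, then IOM($p$) obeys the worst-case bound of full GMRES on $\Sigma$ at every step $m\ge p$, unless its Hessenberg matrix has an eigenvalue exponentially small in $p$. In that event, discarding some of the small eigenvalues restores the bound. For nonnormal matrices we obtain a bound with an additional term governed by $AA^H-A^HA$. All results are in exact arithmetic.

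**1. Introduction.** In [13] and [14], Saad proposed to solve a large unsymmetric system $Ax=b$ by truncating Arnoldi's process, so that each new vector is made orthogonal to the last $p$ vectors only. He showed in [14] that this is an oblique projection method, whose error is controlled by the angle between the new vector and the current Krylov subspace. He advised taking $p$ large enough to keep that angle nearly right. It remained unclear whether any fixed $p$ gives good convergence over an unlimited number of steps.

The question has kept its interest, since the same process underlies DQGMRES [15] and recent sketched methods [7], [9], [10]. Faber and Manteuffel [3] showed that truncation leaves the basis orthogonal only for very special matrices, and most normal matrices are not among them. The closest convergence analyses are those of Jia [8], Saad and Wu [15], and Simoncini and Szyld [16]. They compare the truncated and full methods through quantities produced by the run, such as the conditioning of the basis. That conditioning can deteriorate quickly [7]. We know of no earlier a priori bound that approaches the optimal rate with $p$ independent of the number of steps.

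We prove such a bound for normal matrices. Let the spectrum lie in a compact set $\Sigma$, a finite union of nondegenerate continua with connected complement. Suppose that $0\notin\Sigma$, and let $g_\Sigma$ be the Green function of the complement with pole at infinity. For every $t>0$ there is a $p_0=p_0(\Sigma,t)$ such that

$$\|b-A\tilde x_m\|\le 2\,e^{-m(g_\Sigma(0)-t)}\|b\|\qquad\text{for all } m\ge p\ge p_0. \tag{1.1}$$

Here $\tilde x_m$ is the ordinary IOM($p$) iterate whenever no Ritz value lies within a distance $e^{-cp}$ of the origin, where $c=c(\Sigma,t)>0$. Otherwise it is obtained by discarding some of the Ritz values that lie within this distance. The threshold $p_0$ does not depend on $m$, on $b$, or on the order of $A$. The set $\Sigma$ may be nonconvex or disconnected, so indefinite problems are included. Nothing is assumed about the basis, and $m$ may even exceed the order of $A$.

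The exponent $g_\Sigma(0)$ cannot be improved, even by full GMRES. Indeed, the worst relative GMRES residual over normal matrices with spectrum in $\Sigma$ is the minimum of $\max_\Sigma|P|$ over polynomials of degree at most $m$ with $P(0)=1$ [6]. This minimum is at least $e^{-mg_\Sigma(0)}$ [2]. Restarted GMRES satisfies a bound like (1.1) because each of its cycles is optimal, but the truncated process has no such property.

Several of our tools are borrowed. Comparing $\|Av\|$ with $\|A^Hv\|$ also underlies monotonicity results for restarted methods [18], which go back to the symmetric case [4]. Regularized determinants are a standard means of counting eigenvalues of nonselfadjoint perturbations [1]. Convergence in capacity and the removal of spurious poles come from Padé approximation [11], [17]. Integrating shifted residuals over a contour is familiar from the computation of matrix functions [5].

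Section 2 describes the method and constructs an approximate inverse of its Hessenberg matrix. The filtered iterate is defined in § 3, and the convergence theorems are proved in § 4. The last section gives applications and states the limits of the theory.

**2. The incomplete orthogonalization method.**

**2.1. Basic theory and notation.** Let $A$ be a complex $n\times n$ matrix and let $b\neq0$. We start from $x_0=0$ and write $(x,y)=y^Hx$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$.

ALGORITHM 1 (Saad).

1. Choose $p\ge1$ and set $v_1:=b/\|b\|$.
2. For $j=1,\dots,m$, with $i_0=\max\{1,j-p+1\}$, compute

$$h_{ij}:=(Av_j,v_i)\quad(i_0\le i\le j),\qquad \hat v_{j+1}:=Av_j-\sum_{i=i_0}^jh_{ij}v_i,$$

$$\beta_j:=h_{j+1,j}:=\|\hat v_{j+1}\|,\qquad v_{j+1}:=\hat v_{j+1}/\beta_j .$$

All other $h_{ij}$ are zero. By induction, *any $p+1$ consecutive vectors $v_j$ are orthonormal*.

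Let $V_m=[v_1,\dots,v_m]$, let $\bar H_m$ be the $(m+1)\times m$ matrix $(h_{ij})$, and let $H_m$ consist of its first $m$ rows. The eigenvalues of $H_m$ are called Ritz values. We have

$$AV_m=V_mH_m+\beta_mv_{m+1}e_m^T. \tag{2.1}$$

Replacing $A$ by $A-zI$ leaves the $v_j$ unchanged and replaces $H_m$ by $H_m-zI$. The IOM iterate for $(A-zI)x=b$ and its residual are therefore

$$x_m(z)=\|b\|\,V_m(H_m-zI)^{-1}e_1,\qquad r_m(z)=b-(A-zI)x_m(z).$$

By (2.1) and Cramer's rule,

$$\|r_m(z)\|=\frac{\|b\|}{|\pi_m(z)|},\qquad \pi_m(z)=\frac{\det(zI-H_m)}{\beta_1\cdots\beta_m}. \tag{2.2}$$

If some $\beta_j$ vanishes, then $r_j(z)=0$ wherever it is defined, and the averaging of § 3 yields the exact solution. We assume throughout that $\beta_1,\dots,\beta_m>0$.

Let $R$ be a number such that $\|A-z_0I\|\le R$ for some scalar $z_0$. Then $\beta_j\le R$ for all $j$. To measure the departure from normality, put $N=AA^H-A^HA$. Let $\tau_p$ be the sum of the $p$ largest positive eigenvalues of $N$, or of all the positive ones if there are fewer. Then

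$$\operatorname{tr}(U^HNU)\le\tau_p \tag{2.3}$$

for every $U$ with at most $p$ orthonormal columns. For a normal matrix, $\tau_p=0$.

**2.2. The entries above the diagonal.** When a normal matrix is partitioned with square diagonal blocks, its two off-diagonal blocks have the same Frobenius norm. The matrix $H_m$ is in general neither normal nor a compression of $A$, but one half of this identity survives truncation.

LEMMA 1. *For $1\le j\le m$,*

$$\sum_{i\le j<k\le m}|h_{ik}|^2\le\beta_j^2+\sum_{i=1}^j(Nv_i,v_i). \tag{2.4}$$

*Proof.* Column $i$ of $\bar H_m$ contains the coordinates of $Av_i$ in an orthonormal system. Its squared norm is therefore $\|Av_i\|^2$.

In row $i$, the entries that may be nonzero have $i-1\le k\le i+p-1$. Each of them, including the subdiagonal one, equals $(Av_k,v_i)=(v_k,A^Hv_i)$. These $v_k$ are orthonormal, so Bessel's inequality gives

$$\sum_k|h_{ik}|^2\le\|A^Hv_i\|^2=\|Av_i\|^2+(Nv_i,v_i).$$

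Now sum over $i\le j$. The squared norms of the first $j$ rows add up to $\|H_j\|_F^2$ plus the left side of (2.4). Those of the first $j$ columns add up to $\|H_j\|_F^2+\beta_j^2$. □

For a normal matrix the right side of (2.4) is at most $R^2$, whatever the values of $p$ and $j$.

**2.3. An approximate inverse.** Split $\{1,\dots,m\}$ into $q=\lceil m/p\rceil$ consecutive blocks, all of length $p$ except possibly the last. Let $U_k$ be formed from the vectors $v_i$ of the $k$th block. Its columns are orthonormal. For $z$ outside the spectrum of $A$, define the $m\times m$ block diagonal matrix

$$S(z)=\operatorname{diag}\big(U_1^H(A-zI)^{-1}U_1,\ \dots,\ U_q^H(A-zI)^{-1}U_q\big).$$

Let $\bar I$ denote the identity of order $m$ with a zero row appended.

LEMMA 2. *We have*

$$(\bar H_m-z\bar I)S(z)=\bar I+\Delta(z), \tag{2.5}$$

*where the $k$th block column of $\Delta(z)$ is $Y_k(A-zI)^{-1}U_k$. The matrices $Y_k$ do not depend on $z$, and*

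$$\tfrac12\sum_{k=1}^q\|Y_k\|_F^2\le3qR^2+q^2\tau_p. \tag{2.6}$$

*Proof.* Fix $k$, let $j$ be the last index of block $k$, and write $U=U_k$ and $P=UU^H$. The $k$th block column of $\bar H_m$ has three parts: a matrix $C$ in the rows of block $k-1$, a diagonal block $B$, and the entry $\beta_j$ in row $j+1$. Put $Z=U_{k-1}C$. For $k=1$ there is no $C$, and $Z=0$. Then

$$AU=Z+UB+\beta_jv_{j+1}e^T, \tag{2.7}$$

where $e$ is the last coordinate vector. By Lemma 1 and (2.3),

$$\|Z\|_F^2=\|C\|_F^2\le R^2+(k-1)\tau_p.$$

Since $U^Hv_{j+1}=0$, equation (2.7) gives $B=U^HAU-U^HZ$. Using $U^H(I-P)=0$, we find

$$(B-zI)\,U^H(A-zI)^{-1}U=I-\big[U^HA(I-P)+U^HZU^H\big](A-zI)^{-1}U.$$

Thus (2.5) holds if the nonzero rows of $Y_k$ are taken to be

$$CU^H,\qquad -\big[U^HA(I-P)+U^HZU^H\big],\qquad \beta_jv_j^H,$$

placed in block $k-1$, block $k$ and row $j+1$, respectively. The two terms in the bracket are orthogonal in the Frobenius inner product. Hence

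$$\|Y_k\|_F^2=\|Z\|_F^2+\|U^HA(I-P)\|_F^2+\|PZ\|_F^2+\beta_j^2.$$

Subtract $\|U^HAU\|_F^2$ from both sides of $\|A^HU\|_F^2=\|AU\|_F^2+\operatorname{tr}(U^HNU)$. With (2.3) and (2.7), this gives

$$\|U^HA(I-P)\|_F^2\le\|(I-P)AU\|_F^2+\tau_p\le2\|(I-P)Z\|_F^2+2\beta_j^2+\tau_p.$$

Consequently

$$\|Y_k\|_F^2\le3\|Z\|_F^2+3\beta_j^2+\tau_p\le6R^2+(3k-2)\tau_p.$$

Summing over $k$ yields (2.6). □

**3. Some practical considerations.** The iterate $x_m(0)$ cannot be good at every step, since it may not exist. For example, let $A$ be real and diagonal with eigenvalues placed symmetrically in $[-2,-1]\cup[1,2]$, let $b=(1,\dots,1)^T$, and let $p\ge2$. Then $H_m$ is tridiagonal with zero diagonal, and it is singular for every odd $m$.

We deal with this by averaging over a small circle. If no Ritz value has modulus $\rho$, put

$$x_m^{(\rho)}=\frac1{2\pi}\int_0^{2\pi}x_m(\rho e^{i\theta})\,d\theta=\|b\|\,V_m\,\chi_\rho(H_m)e_1. \tag{3.1}$$

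Here $\chi_\rho(\lambda)=1/\lambda$ for $|\lambda|>\rho$ and $\chi_\rho(\lambda)=0$ for $|\lambda|<\rho$. In other words, the projected system is solved after the Ritz values inside the circle have been discarded.

ALGORITHM 2 (filtered IOM).

1. Choose $p$ and a threshold $\varepsilon>0$, and perform $m$ steps of Algorithm 1.
2. Choose $\rho\in[0,\varepsilon]$ to maximize $\min_{|z|=\rho}|\pi_m(z)|$.
3. Set $\tilde x_m:=x_m^{(\rho)}$.

If no Ritz value has modulus at most $\varepsilon$, then $\tilde x_m=x_m(0)$ is the ordinary iterate. The radius and the coefficients of $\tilde x_m$ are computed from $\bar H_m$ alone. As in [14], the $v_j$ can be kept in secondary storage until the end. They can also be regenerated in a second pass with $O(p)$ stored vectors.

PROPOSITION 1. *Let $A$ be nonsingular and $2\varepsilon\|A^{-1}\|\le1$. If $0\le\rho\le\varepsilon$ and no Ritz value has modulus $\rho$, then*

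$$\|b-Ax_m^{(\rho)}\|\le\frac{2\|b\|}{\min_{|z|=\rho}|\pi_m(z)|}.$$

*Proof.* The function $(A-zI)^{-1}b$ is analytic for $|z|\le\varepsilon$, so its mean over the circle $|z|=\rho$ is $A^{-1}b$. Therefore $b-Ax_m^{(\rho)}$ is the mean over that circle of

$$A(A-zI)^{-1}r_m(z)=\big(I+z(A-zI)^{-1}\big)r_m(z).$$

The hypothesis gives $\|z(A-zI)^{-1}\|\le1$, and the result follows from (2.2). □

**4. Convergence properties.**

**4.1. The basic estimate.** Let $K$ be a finite union of disjoint closed Jordan domains whose interior contains the spectrum of $A$. Let $\Omega$ be its complement in the Riemann sphere, and let $g(z,\zeta)$ be the Green function of $\Omega$. Write

$$g(z)=g(z,\infty)=\log|z|-\log\operatorname{cap}K+o(1)\qquad(z\to\infty),$$

where cap denotes logarithmic capacity. Let $\omega$ be the harmonic measure on $\partial K$ seen from infinity. For these notions we refer to [12, Chaps. 3–5]. Define

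$$\Gamma^2=\Big\|\int(A-\zeta I)^{-1}\big((A-\zeta I)^{-1}\big)^H d\omega(\zeta)\Big\|,\qquad L=\Gamma^2\,(3qR^2+q^2\tau_p).$$

If $\|(A-\zeta I)^{-1}\|\le1/\delta$ on $\partial K$, then $\Gamma\le1/\delta$. If also $m\ge p$, then $q\le2m/p$, and so

$$\frac Lm\le\frac1{\delta^2}\Big(\frac{6R^2}p+\frac{4m\tau_p}{p^2}\Big). \tag{4.1}$$

THEOREM 1. *For any $A$, $b$, $p$, $m$ and $K$ as above, there is a nonnegative superharmonic function $s$ on $\Omega$ with $s(\infty)\le L$ and the following property. At every finite $z\in\Omega$ with $s(z)<\infty$, the matrix $H_m-zI$ is nonsingular and*

$$\|r_m(z)\|\le e^{\,s(z)-mg(z)}\|b\|, \tag{4.2}$$

$$\|(H_m-zI)^{-1}\|\le e^{\,s(z)+1/2}\,\|(A-zI)^{-1}\|. \tag{4.3}$$

*Moreover, if $\theta$ runs over the Ritz values in $\Omega$, counted with multiplicity, then*

$$\sum_\theta g(\theta)\le L,\qquad \beta_1\cdots\beta_m\le e^L(\operatorname{cap}K)^m. \tag{4.4}$$

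*Proof.* The matrix $\Delta(z)$ of Lemma 2 is analytic in a neighborhood of $\overline\Omega$ and vanishes at infinity. Let $\varphi(z)$ be the sum of its $m$ diagonal entries.

The function $\frac12\|\Delta(z)\|_F^2$ is subharmonic. It is therefore majorized in $\Omega$ by the harmonic function $w$ with the same boundary values. By (2.6),

$$w(\infty)=\tfrac12\int\|\Delta\|_F^2\,d\omega\le\tfrac12\sum_k\int\|Y_k(A-\zeta I)^{-1}\|_F^2\,d\omega(\zeta)\le L.$$

Let $\sigma_1,\dots,\sigma_m$ be the singular values of $\bar I+\Delta(z)$. Since $\log\sigma\le(\sigma^2-1)/2$,

$$\log(\sigma_1\cdots\sigma_m)\le\tfrac12\big(\|\bar I+\Delta\|_F^2-m\big)\le\operatorname{Re}\varphi+w. \tag{4.5}$$

By the Cauchy–Binet formula, $\sigma_1\cdots\sigma_m$ is at least the modulus of every minor of order $m$. We use two of these minors. By (2.5), deleting the last row gives $\det\big((H_m-zI)S\big)$. Deleting the first row gives $\beta_1\cdots\beta_m\det S$. Hence both functions

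$$s=w+\operatorname{Re}\varphi-\log\big|\det\big((H_m-zI)S\big)\big|,$$

$$u=w+\operatorname{Re}\varphi-\log\big|\beta_1\cdots\beta_m\det S\big|$$

are nonnegative.

The determinant in $s$ is analytic in $\Omega$ and equals $1$ at infinity. Thus $s$ is superharmonic in $\Omega$, and $s(\infty)=w(\infty)\le L$.

Since $z^m\det S(z)\to(-1)^m$ at infinity, the function $u-mg$ is superharmonic in all of $\Omega$. Its lower limit on $\partial K$ is nonnegative, because $u\ge0$ and $g$ vanishes there. The minimum principle gives

$$u\ge mg\quad\text{in }\Omega. \tag{4.6}$$

Where $s$ is finite, both $H_m-zI$ and $S$ are nonsingular, and $\log|\pi_m|=u-s$. Thus (4.2) follows from (2.2) and (4.6).

For (4.3) we use the argument of Carleman's inequality. Let $M=(H_m-zI)S$, which consists of the first $m$ rows of $\bar I+\Delta$. The product of its $m-1$ largest singular values is $|\det M|\,\|M^{-1}\|$. As in (4.5), the logarithm of this product is at most

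$$\tfrac12\big(\|M\|_F^2-m+1\big)\le\operatorname{Re}\varphi+w+\tfrac12.$$

So $\|M^{-1}\|\le e^{s+1/2}$. Now $(H_m-zI)^{-1}=SM^{-1}$ and $\|S\|\le\|(A-zI)^{-1}\|$, which proves (4.3).

Finally, every Ritz value in $\Omega$ is a zero of $\det M$ of at least the same multiplicity. Hence $s-\sum_\theta g(\cdot,\theta)$ is superharmonic, and it is nonnegative by the minimum principle. Its value at infinity gives the first inequality in (4.4). The second follows from (4.6), since the value of $u-mg$ at infinity is $w(\infty)-\log(\beta_1\cdots\beta_m)+m\log\operatorname{cap}K$. □

The term $\operatorname{Re}\varphi$ is of first order in $\Delta$, but it is harmonic and vanishes at infinity. Only the second-order term therefore contributes to $L$.

**4.2. The exceptional shifts.** We next show that $s$ can be large only on a very small set. Three standard facts will be used [12].

(a) If $E$ is compact with $\operatorname{cap}E>0$, its equilibrium measure $\nu$ satisfies $\int\log|z-\zeta|^{-1}d\nu(\zeta)\le\log(1/\operatorname{cap}E)$ for all $z$.

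(b) A map with Lipschitz constant $\ell$ multiplies the capacity of a compact set by at most $\ell$.

(c) A compact subset of $\mathbb R$ has Lebesgue measure at most four times its capacity.

Let $X\subset\mathbb C\setminus K$ be compact. Suppose that $K$ contains the disk $|z-a|\le d_0$ and that $X$ lies in the disk $|z-a|\le d_1$. Put

$$\gamma=\min_Xg>0,\qquad D=2d_1^2/d_0.$$

LEMMA 3. *Let $T>0$. Every compact set $E\subset X$ on which $s>T$ satisfies*

$$\operatorname{cap}E\le D\,e^{-\gamma T/L}.$$

*Proof.* We may assume that $\operatorname{cap}E>0$. The Green function of $\Omega$ is at most that of the exterior of the disk $|z-a|\le d_0$. Since $d_0<d_1$, for $\zeta\in E$ and $z$ near $E$ this gives

$$g(z,\zeta)\le\log\frac{|(z-a)\overline{(\zeta-a)}-d_0^2|}{d_0|z-\zeta|}\le\log\frac D{|z-\zeta|}.$$

Let $\nu$ be the equilibrium measure of $E$, and put $G(z)=\int g(z,\zeta)\,d\nu(\zeta)$. This function is positive, is harmonic in $\Omega\setminus E$, and tends to zero on $\partial K$. Also $G(\infty)\ge\gamma$. By (a), near $E$ we have

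$$G\le\Lambda:=\log(D/\operatorname{cap}E).$$

Since $s$ is nonnegative and lower semicontinuous, $s-TG/\Lambda$ has a nonnegative lower limit at every boundary point of $\Omega\setminus E$. It is superharmonic there, so it is nonnegative at infinity. Thus $L\ge T\gamma/\Lambda$, which is the assertion. □

LEMMA 4. *Let $F:X\to\mathbb R$ have Lipschitz constant $\ell$, and let $J\subset F(X)$ be an interval of length $|J|>0$. Suppose that $T>0$ and*

$$T\ge\frac L\gamma\log\frac{5\ell D}{|J|}.$$

*Then there is a $\rho\in J$ such that $s\le T$ on the whole set $\{z\in X:F(z)=\rho\}$.*

*Proof.* The set $\{z\in X:s(z)>T\}$ is relatively open in $X$, so it is an increasing union of compact sets $E_k$. By (b), (c) and Lemma 3, each $F(E_k)$ has measure at most $4\ell De^{-\gamma T/L}\le\frac45|J|$. Their union therefore cannot cover $J$. □

**4.3. The residual of the filtered iterate.** We first give a bound that does not require normality.

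THEOREM 2. *Suppose that the disk $X=\{|z|\le\varepsilon\}$ does not meet $K$ and that $2\varepsilon\|A^{-1}\|\le1$. With $\gamma$ and $D$ as in § 4.2, the iterate of Algorithm 2 satisfies*

$$\|b-A\tilde x_m\|\le2\,e^{\,T-m\gamma}\|b\|,\qquad T=\frac L\gamma\log\frac{5D}\varepsilon. \tag{4.7}$$

*Proof.* Apply Lemma 4 with $F(z)=|z|$ and $J=[0,\varepsilon]$. Here $T>0$, because $D>2d_1\ge2\varepsilon$. We obtain a circle of radius at most $\varepsilon$ on which $s\le T$. By (2.2) and (4.2), $|\pi_m|\ge e^{m\gamma-T}$ on that circle. The circle selected by Algorithm 2 is at least as good, and Proposition 1 completes the proof. □

We now come to the main result. Call a compact set $\Sigma\subset\mathbb C$ *admissible* if it has connected complement and is a finite union of compact connected sets, none of them a single point. Its Green function $g_\Sigma$, extended by zero on $\Sigma$, is then continuous. If $\eta>0$ is not a critical value of $g_\Sigma$, the set $K=\{g_\Sigma\le\eta\}$ is of the kind considered in § 4.1. It contains $\Sigma$ in its interior, and its Green function is $g=g_\Sigma-\eta$.

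THEOREM 3. *Let $\Sigma$ be admissible, let $0\notin\Sigma$, and let $t>0$. There are $c>0$ and $p_0$, depending only on $\Sigma$ and $t$, with the following property. Let $A$ be a normal matrix of any order with spectrum in $\Sigma$, and let $b\ne0$. If $m\ge p\ge p_0$ and $e^{-cp}\le\varepsilon\le c$, then*

$$\|b-A\tilde x_m\|\le2\,e^{-m(g_\Sigma(0)-t)}\|b\|. \tag{4.8}$$

*In particular, the ordinary iterate $x_m(0)$ satisfies (4.8) at every step $m\ge p$ at which $H_m$ has no eigenvalue of modulus at most $e^{-cp}$.*

*Proof.* Write $g_0=g_\Sigma(0)$. We may assume that $t<g_0$. Choose a noncritical $\eta\in(0,t/4)$ and take $K=\{g_\Sigma\le\eta\}$.

Since $A$ is normal, $\tau_p=0$, and we may take $R=\operatorname{diam}\Sigma$ and $\delta=\operatorname{dist}(\Sigma,\partial K)$. By (4.1),

$$L\le C_1m/p,\qquad C_1=6R^2/\delta^2. \tag{4.9}$$

Choose $c_0>0$ so small that $2c_0\le\operatorname{dist}(0,\Sigma)$ and $g_\Sigma\ge g_0-t/4$ on the disk $|z|\le c_0$. This disk does not meet $K$. Theorem 2 therefore applies for every $\varepsilon\le c_0$, with a fixed $D$ and with

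$$\gamma\ge g_0-t/2\ge g_0/2.$$

If also $\varepsilon\ge e^{-cp}$, then

$$\frac Tm\le\frac{2C_1}{g_0}\Big(\frac{|\log 5D|}p+c\Big).$$

Choose $c\le c_0$ small enough, and then $p_0$ large enough, that the right side is at most $t/2$ and $e^{-cp_0}\le c$. Then (4.7) gives (4.8). The last assertion is the case $\varepsilon=e^{-cp}$. □

Without any filtering, the same rate holds for all but an exponentially small set of shifts.

COROLLARY 1. *Let $\Sigma$ be admissible, let $X\subset\mathbb C\setminus\Sigma$ be compact, and let $t>0$. There are $C,c>0$, depending only on these data, such that for every normal $A$ with spectrum in $\Sigma$, every $b\neq0$ and all $m\ge p$,*

$$\|r_m(z)\|\le e^{-m(g_\Sigma(z)-t)}\|b\|$$

*for all $z\in X$ outside a set of capacity at most $Ce^{-cp}$. This set may depend on $A$, $b$, $p$ and $m$.*

*Proof.* Take $K=\{g_\Sigma\le\eta\}$ with a noncritical $\eta<\min(t/2,\min_Xg_\Sigma)$. Apply (4.2), and use Lemma 3 with $T=tm/2$ together with (4.9). □

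**5. Applications and limitations.**

**5.1. The dependence on $p$.** Let $\Sigma$ be the disk $|z-z_0|\le R$, with $R<|z_0|$, and let $A$ be normal with spectrum in $\Sigma$. Take for $K$ the concentric disk of radius $(1+\eta)R$. The mean of $|\zeta-\lambda|^{-2}$ over $\partial K$ is

$$\big((1+\eta)^2R^2-|\lambda-z_0|^2\big)^{-1}.$$

Hence $\Gamma^2R^2\le1/(2\eta)$, and $L\le3m/(\eta p)$ for $m\ge p$. With $\varepsilon=R/p$ and $\eta=(\log p/p)^{1/2}$, Theorem 2 gives (4.8) for large $p$ with

$$t=O\big((\log p/p)^{1/2}\big),$$

where the constant depends only on the disk. We do not know whether this order is sharp.

**5.2. Nonnormal matrices.** When $\tau_p$ is bounded, a truncation length of order $\sqrt m$ is sufficient.

COROLLARY 2. *Let $K$ be as in § 4.1 with $0\notin K$, and let $R,\delta,\tau,t>0$. There are $\varepsilon,C>0$, depending only on these data, with the following property. Suppose that the spectrum of $A$ lies in the interior of $K$, that $\|A-z_0I\|\le R$ for some $z_0$, that $\|(A-\zeta I)^{-1}\|\le1/\delta$ on $\partial K$, and that $\tau_p\le\tau$. Then*

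$$\|b-A\tilde x_m\|\le2\,e^{-m(g(0)-t)}\|b\|\qquad\text{whenever } C\sqrt m\le p\le m.$$

*Proof.* We may assume that $t<g(0)$. By the maximum principle, $\|A^{-1}\|\le1/\delta$. Fix $\varepsilon\le\delta/2$ so small that the disk $|z|\le\varepsilon$ misses $K$ and $\gamma\ge g(0)-t/2$. By (4.1),

$$L/m\le\delta^{-2}\big(6R^2/C+4\tau/C^2\big).$$

For large $C$ this gives $T\le tm/2$ in (4.7). □

For example, let $A=(a_{i-j})$ be a Toeplitz matrix with $a_i=0$ for $|i|>k$. Suppose that the convex hull of the curve $\sum_j a_je^{ij\theta}$ does not contain the origin, and let $R$ be the maximum modulus on this curve. Then $\|A\|\le R$, and the numerical range of $A$ lies in the hull. Only the first $k$ and the last $k$ rows of $N$ can be nonzero, so $\tau_p\le2kR^2$. Corollary 2 thus applies, uniformly in $n$, with $K$ any compact convex neighborhood of the hull that excludes the origin. The conditioning of the eigenvectors plays no role.

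**5.3. The oblique projector and the basis.** Let $\mu_m$ be the minimum of $\|P(A)v_1\|$ over monic polynomials $P$ of degree $m$, and suppose that $\mu_m>0$. The distance from $v_{m+1}$ to the span of $V_m$ is $\mu_m/(\beta_1\cdots\beta_m)$. By [14, Prop. 10], the reciprocal of this distance is the norm of the oblique projector $Q_m$ of the method. Hence (4.4) gives

$$\|Q_m\|\le e^L\,\frac{(\operatorname{cap}K)^m}{\mu_m}.$$

Apart from the factor $e^L$, the projector can be large only to the extent that the full Arnoldi process does better than the capacity of $K$ predicts.

Moreover, consider the circle found in the proof of Theorem 2. By (4.3), the corresponding average (3.1) has the form $V_my$ with

$$\|y\|\le2e^{T+1/2}\|A^{-1}\|\,\|b\|,$$

and it satisfies (4.7). In the setting of Theorem 3 we have $T\le tm/2$. The truncated basis therefore represents a nearly optimal solution with slowly growing coefficients, however ill conditioned that basis may be.

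**5.4. Matrix functions.** The same argument applies to the approximation of $f(A)b$.

COROLLARY 3. *Let $\Sigma$ be admissible, let $0<t<\gamma_0$, and put $\Sigma_0=\{g_\Sigma\le\gamma_0\}$. There are $C$ and $p_0$, depending only on these data, with the following property. For every normal $A$ with spectrum in $\Sigma$, every $b\ne0$ and all $m\ge p\ge p_0$, there is a level $\rho\in[\gamma_0-t/4,\gamma_0]$ such that*

$$\big\|f(A)b-\|b\|\,V_mf_\rho(H_m)e_1\big\|\le C\,e^{-m(\gamma_0-t)}\max_{\Sigma_0}|f|\;\|b\|$$

*for all $f$ analytic in a neighborhood of $\Sigma_0$. Here $f_\rho=f$ where $g_\Sigma<\rho$, and $f_\rho=0$ where $g_\Sigma>\rho$.*

*Proof.* Take $K=\{g_\Sigma\le\eta\}$ with a noncritical $\eta<t/4$. Choose a closed interval $J\subset[\gamma_0-t/4,\gamma_0]$ of positive length that contains no critical value of $g_\Sigma$. Apply Lemma 4 with $X=g_\Sigma^{-1}(J)$, $F=g_\Sigma$ and $T=tm/2$. By (4.9) this is permitted for large $p$.

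We obtain a level curve $g_\Sigma=\rho$ that contains no Ritz value and on which $\|r_m(z)\|\le e^{-m(\gamma_0-t)}\|b\|$. By Cauchy's formula, the error equals

$$-\frac1{2\pi i}\oint_{g_\Sigma=\rho}f(z)(A-zI)^{-1}r_m(z)\,dz.$$

The length of the curve and the norm of the resolvent on it are bounded in terms of $\Sigma$ and $J$. □

**5.5. What is not proved.** The comparison with GMRES concerns its worst case on $\Sigma$, and not the faster convergence that it may achieve for a particular matrix. The threshold $p_0$ deteriorates as the origin approaches $\Sigma$. For nonnormal matrices our bound is not uniform in $m$, and rounding errors are not treated. Finally, we have not decided whether, for normal matrices and large $p$, the filter can be omitted when the origin lies outside the convex hull of $\Sigma$.
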